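# Average the Specialists: A Square-Root Threshold for the Validity of Feature-Aware Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor of a quantile forecaster can run one betting test for each of $F$ features and reject when the average wealth reaches $1/\gamma$. This is valid if the forecaster is calibrated given all features jointly. Antonov et al. (2026) state that calibration given each feature separately suffices. We show that it does not, and we determine how much joint calibration is needed. Suppose the forecaster is calibrated given every set of $k$ features. The best constant in Ville's inequality for the average is $\log(F/k^2)+O(\log\log(F/k^2))$ when $k\ll\sqrt F$, and $1+o(1)$ when $k\gg\sqrt F$. At every fixed level, the worst-case Type-I error therefore falls from one to $\gamma$ as $k$ passes $\sqrt F$. Known rules for merging p-values give only the constant $\log(F/k)$. We show that this larger constant is the right one when outcomes may tie with the forecast.

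## 1 Introduction

A feature-aware audit should tell us how much context is needed to see that a forecaster is wrong. Antonov, Mukherjee, Pibernik and Choe (2026) make this precise for conditional quantile forecasts by indexing the calibration null with the features that the auditor observes. They prove that validity transfers inward: a betting test built from few features remains valid for the smaller null defined by more features (their Corollary 2.7).

Their "grand specialist" raises the opposite question. It is the average wealth of $F$ skeptics, each with its own small view of the features, and it is valid for the full-feature null. They also state, in their Section 4 and Appendix D.1, that it is an e-process for the larger *intersection null*, which requires calibration given each feature separately. A rejection would then certify that a single feature exposes miscalibration.

That statement is false. With 18 specialists, the number used on their Rossmann data, a nominal 5% test can reject with probability above 17% under the intersection null. The worst case tends to one as $F$ grows.

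We determine how far outward validity does extend. Consider the null under which the forecaster is calibrated given every set of $k$ features. One might expect to need $k$ comparable to $F$, because one specialist can carry the average over the threshold and a set of $o(F)$ features usually misses that specialist. The correct scale is $\sqrt F$.

| Null | Best constant in Ville's inequality |
|---|---|
| Exact hits, $k\ll\sqrt F$ | $(1+o(1))\log(F/k^2)$ |
| Exact hits, $\sqrt F\ll k\ll F$ | $1+(F/k^2)^{\Theta(1)}$ |
| Ties allowed, $k\ll F$ | $(1+o(1))\log(F/k)$ |

Thus a rejection is evidence that some set of roughly $\sqrt F$ features exposes miscalibration. In the worst case it says nothing about much smaller sets.

### 1.1 Related work and contributions

Choe and Ramdas (2026) show that e-processes from different filtrations cannot in general be averaged, and they restore validity by adjusting each process. Vovk and Wang (2020) show that the harmonic mean of $n$ arbitrarily dependent p-values needs a correction asymptotic to $\log n$. Applied to blocks of $k$ specialists, their result gives the constant $(1+o(1))\log(F/k)$. This is the best earlier bound for our problem that we know.

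The closest work is Tavyrikov, Goeman and de Heide (2026). They compare processes that are valid separately with processes that are valid in a common filtration, the analogues of $k=1$ and $k=F$. For Simes' test on running maxima, they find that the correction is Hommel's (1983) harmonic number in the first case and asymptotic to $\log\log F$ in the second. They also use lotteries to build extremal martingales. Our example for $k=1$ is a version of Hommel's configuration in which all skeptics bet on the same hits and peak at the same time. Our main concern is the range $1<k<F$.

The square root comes from polynomial approximation. Linial and Nisan (1990) found the same threshold for recovering the probability of a union from $k$-wise intersections; see also Kahn, Linial and Samorodnitsky (1996) and Bogdanov et al. (2016). We borrow two devices from that literature: Chebyshev-type polynomials with prescribed integer zeros, and interpolation at square nodes (Špalek, 2008). Those results concern static events. Here the approximation must be predictable, must hold over an unbounded horizon, and must have error proportional to $\gamma$. Maximal inequalities under limited independence (e.g., Narayanan, 2022) do not apply, since our specialists may be strongly dependent.

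We make three contributions.

1. **A Ville inequality for $k$-wise martingales.** The average satisfies Ville's inequality up to a factor $1+o(1)$ once $k\gg\sqrt F$, uniformly in the level and the horizon. Below this scale, $\log(F/k)$ improves to $\log(F/k^2)$ (Theorem 3.1 and Proposition 3.3).
2. **Matching examples.** At every quantile level we construct streams that are exactly calibrated given every $k$ features and attain $\log(F/k^2)$ with leading constant one (Section 4).
3. **A separation caused by ties.** Under the general quantile null, which consists of inequalities, the constant is asymptotic to $\log(F/k)$ (Theorem 3.5).

## 2 Audits under $k$-feature calibration

**Monitoring information.** Fix $\alpha\in(0,1)$ and $F\ge2$, and write $[F]=\{1,\dots,F\}$. In round $t$, real features $w_t^1,\dots,w_t^F$ and a forecast $\hat q_t$ precede the outcome $Y_t$. The hit is $B_t=\mathbf 1\{Y_t\le\hat q_t\}$, and $Z_t=B_t-\alpha$. Before the outcome, an auditor holding the features in $S\subseteq[F]$ knows
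$$\mathcal H^S_{t-1}=\sigma\big(B_1,\dots,B_{t-1};\ w^j_1,\dots,w^j_t,\ j\in S\big).$$

**Definition 2.1** ($k$-feature calibration null). For $1\le k\le F$, the class $\mathcal P_0^{(k)}$ consists of the laws under which $\mathbb E[Z_t\mid\mathcal H^S_{t-1}]=0$ for all $t\ge1$ and all $S$ with $|S|\le k$.

These nulls shrink as $k$ grows. The intersection null is $\mathcal P_0^{(1)}$ and the full-feature null is $\mathcal P_0^{(F)}$.

**Specialists and their average.** Specialist $j$ chooses $\mathcal H^{\{j\}}_{t-1}$-measurable stakes $\lambda^j_t$ in the no-bankruptcy interval $\Lambda_\alpha=[-1/(1-\alpha),1/\alpha]$. Its wealth and the grand specialist are
$$M^j_t=\prod_{s\le t}(1+\lambda^j_sZ_s),\qquad \bar M_t=\frac1F\sum_{j=1}^F M^j_t.$$

**Definition 2.2** (Worst-case error and Ville constant). Let
$$\operatorname{err}_\gamma(F,k)=\sup P\big(\bar M_t\ge1/\gamma\text{ for some }t\big),\qquad V(F,k)=\sup_{0<\gamma<1}\frac{\operatorname{err}_\gamma(F,k)}{\gamma}.$$
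The first supremum is over all specialists and all $P\in\mathcal P_0^{(k)}$.

Equivalently, $V(F,k)$ is the smallest factor by which the threshold $1/\gamma$ must be multiplied to make the test valid at every level.

**Optional stopping does not transfer.** The e-process property itself fails as soon as one feature is missing from the null.

**Proposition 2.3** (No e-process for any $k<F$). *Let $k<F$, and let every specialist always stake $1/2$. Then $\mathbb E_P\bar M_\tau$ is unbounded over $P\in\mathcal P_0^{(k)}$ and bounded stopping times $\tau$ of the full-feature filtration.*

This is an instance of the obstruction studied by Choe and Ramdas (2026). It does not settle the validity of the test, which uses only one particular stopping time.

## 3 The square-root threshold

Logarithms are natural, and all proofs are in Appendix A.

**Theorem 3.1** (Ville constant of the grand specialist). *There are absolute constants $c,C>0$ such that the following hold for all $\alpha\in(0,1)$ and $1\le k\le F$, with $r=F/k^2$.*

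*(a) If $r\ge16$, then*
$$|V(F,k)-\log r|\le C\log\log r.$$
*Moreover, for every $\gamma\in(0,1)$ and $\varepsilon\in(0,1/10]$,*
$$\operatorname{err}_\gamma(F,k)\ge(1-10\varepsilon)\min\{1,\ \gamma\log(\varepsilon^4r)\}.\tag{1}$$

*(b) If $r\le16$, then $V(F,k)\le1+Cr^{1/24}$.*

*(c) If $k\le cF$, then $V(F,k)\ge1+c\min\{r,1\}$. For every $k<F$, $V(F,k)\ge1+F^{-2}$.*

**Corollary 3.2** (Phase transition). *Let $F\to\infty$ and fix $\gamma\in(0,1)$. Then*
$$\operatorname{err}_\gamma(F,k)\to\begin{cases}1&\text{if }k/\sqrt F\to0,\\ \gamma&\text{if }k/\sqrt F\to\infty.\end{cases}$$
*Also, $V(F,k)\to1$ if and only if $k/\sqrt F\to\infty$.*

**An approximate Ville inequality.** Both upper bounds come from the following result on truncated wealth.

**Proposition 3.3** (Ville's inequality for $k$-wise martingales). *There are absolute constants $C_1,C_2$ with the following property. Let $P\in\mathcal P_0^{(k)}$, $\gamma,b>0$ and $0<\delta\le1/16$. Put*
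$$X^j_t=\gamma M^j_t/F,\qquad \Sigma_t=\sum_j(X^j_t\wedge b).$$
*If $k>C_1\delta^{-12}\sqrt{Fb}$, then $P(\Sigma_t\ge1\text{ for some }t)\le(1+C_2\delta)\gamma$.*

**Remark 3.4** (Why $\sqrt F$ features suffice). The usual proof of Ville's (1939) inequality holds one unit of $\Sigma$ until it reaches the threshold. That position depends on all features. Under $\mathcal P_0^{(k)}$, we may use any nonnegative position that is a *signed sum* of terms, each depending on fewer than $k$ features.

We estimate $\Sigma$ by sampling specialists separately for each dyadic layer of wealth. Few sampled specialists ever reach their layer, and a polynomial of degree about $\sqrt n$ can isolate those few in a sample of size $n$. The sample sizes decay geometrically, so the total degree is of order $\sqrt{Fb}$.

The proof uses nothing specific to hits. It applies to any $F$ nonnegative processes with deterministic initial values summing to $\gamma$, provided every $k$ of them are martingales in their joint filtration.

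**Ties.** For outcomes with atoms, Antonov et al. (2026, Appendix C.5) use the general quantile null. Its $k$-feature version requires
$$P(Y_t<\hat q_t\mid\mathcal H^S_{t-1})\le\alpha\le P(Y_t\le\hat q_t\mid\mathcal H^S_{t-1})\qquad\text{for }|S|\le k,$$
where the filtrations also record ties. We let each specialist choose one of their two directional scores in each round. The multiplier is $1+\lambda(\mathbf 1\{Y_t<\hat q_t\}-\alpha)$ for $\lambda\ge0$, and $1+\lambda Z_t$ for $\lambda<0$. Let $V^{\rm qt}(F,k)$ be the resulting Ville constant.

**Theorem 3.5** (Ties remove the square root). *For each $\alpha$ there is a constant $C_\alpha$ such that, whenever $F/k\ge16$,*
$$|V^{\rm qt}(F,k)-\log(F/k)|\le C_\alpha\log\log(F/k).$$

For example, at $k=\lceil F^{2/3}\rceil$ the exact-hit null needs asymptotically no correction, while the general null needs a factor asymptotic to $\frac13\log F$. The reason is that equalities survive signed combinations and inequalities do not.

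## 4 Worst-case examples

**A lottery followed by a common gamble.** Let $\mu$ be the law of a sequence $\xi=(\xi_t)$ of independent fair signs. A *gamble* is a process $G_t=\prod_{s\le t}(1+\beta_s\xi_s)$, where $\beta_s\in[-1,1]$ is a function of $\xi_1,\dots,\xi_{s-1}$. Every nonnegative martingale of the signs that starts at one has this form. Write $G^*=\sup_tG_t$.

In all our examples, a fair lottery selects a set $A$ of winning specialists. The winners then play one common gamble, which is hidden from the others. The peak of the gamble is correlated with the number of winners.

**Proposition 4.1** (Realization as an audit). *Let $G$ be a gamble, and let $(A,\xi)$ be a random pair with $A\subseteq[F]$. Suppose that*

*(i) $P(j\in A)=\rho>0$ for every $j$;*

*(ii) whenever $|S|\le k$ and $\emptyset\ne I\subseteq S$, the measure $P(A\cap S=I,\ \xi\in\cdot\,)$ is a multiple of $\mu$.*

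*Then, for every $\alpha$ and $\gamma$,*
$$\operatorname{err}_\gamma(F,k)\ge P\big(|A|\,G^*>\rho F/\gamma\big).$$

**Example 4.2** (The intersection null). Let $G$ be a simple random walk started at $1$, with step $1/F!$, absorbed at $0$ and $F$. Under $\mu$, it reaches $F/n$ with probability $n/F$ for each $n\in[F]$. Hence
$$K(\xi)=\min\{n\in[F]:nG^*\ge F\}$$
is uniform on $[F]$.

Let $H_F=\sum_{n\le F}1/n$ and $0<u<\min\{\gamma,1/H_F\}$. With probability $u/n$, take $A$ uniform of size $n$ and draw $\xi$ from $\mu$ conditioned on $K=n$. With the remaining probability, take $A=\emptyset$.

Then $\rho=u$. Given $j\in A$, the size of $A$ is uniform, so $\xi\sim\mu$. Yet $|A|G^*\ge F>\rho F/\gamma$ whenever $A\neq\emptyset$. Therefore
$$\operatorname{err}_\gamma(F,1)\ge\min\{1,\gamma H_F\}.$$
For $F=18$ and $\gamma=0.05$, this exceeds $0.174$.

**Hiding from $k$ features.** In Example 4.2, two winners who compare features can infer that $A$ is probably large and that the peak is probably low. To prevent this, we use only winning fractions below about $1/k^2$ for the main outcomes. We add rare outcomes with winning fractions $l^2/k^2$, $l=1,\dots,k$, weighted so that such inferences cancel exactly. Each of the roughly $\log(F/k^2)$ scales between $1/F$ and $1/k^2$ then contributes about $\gamma$ to the error.

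## 5 Conclusion

The grand-specialist test is exactly valid for all specialists only under the full-feature null, among the nulls $\mathcal P_0^{(k)}$. It is asymptotically valid precisely when $k\gg\sqrt F$. Below that scale, the necessary and sufficient correction is asymptotic to $\log(F/k^2)$. None of this affects the rejections reported by Antonov et al. (2026) as evidence against the full-feature null.

Some gaps remain. We do not determine the second-order term in Theorem 3.1(a). For $\sqrt F\ll k\ll F$, we place $V-1$ only between orders $r$ and $r^{1/24}$. The constants in Proposition 3.3 are large, so the explicit block bound (7) is preferable for small $F$. Finally, our examples use specially designed features and stakes, and particular learners such as FTRL may have smaller worst-case error.

## A Theoretical details

In the upper bounds we work up to a finite horizon $T$ and write $X^*=\max_{t\le T}X_t$. No bound depends on $T$, so we may let $T\to\infty$ at the end.

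### A.1 Supporting lemmas

**Lemma A.1** (Cutoff polynomial). *For integers $n,m\ge1$, there is a polynomial $p$ of degree at most $11m\sqrt n$ that is nonnegative on $[0,n]$ and satisfies*
$$p(0)=1,\qquad p(1)=\dots=p(m)=0,\qquad p(y)\le y^{-2m-5}\ \text{ for integers }m<y\le n.$$

*Proof.* Let $d=\lceil\sqrt n\rceil$. The function $\sin^2(d\theta)$ is a polynomial of degree $d$ in $\sin^2\theta$ with no constant term. Hence
$$\Phi(n\sin^2\theta)=\frac{\sin^2(d\theta)}{d^2\sin^2\theta}$$
defines a polynomial of degree $d-1\le\sqrt n$. It satisfies $\Phi(0)=1$, and $0\le\Phi(y)\le1/y$ on $(0,n]$. Take
$$p(y)=\Phi(y)^{4m+5}\prod_{l=1}^m(1-y/l)^2.$$
For integers $y>m$, the product equals $\binom{y-1}{m}^2\le y^{2m}$. ∎

**Lemma A.2** (Sampling one layer, uniformly in time). *Let $X^1,\dots,X^F$ be nonnegative martingales, each in its own filtration, with deterministic initial values summing to $\gamma$. Let $b>0$, $0<\delta\le1$, $n\ge Fb\delta^{-7}$ and $f(x)=(x\wedge b)-(x\wedge \frac b2)$. Draw $J_1,\dots,J_n$ uniformly from $[F]$, independently of each other and of the processes. Then*
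$$D=\max_{t\le T}\Big|\frac Fn\sum_{l=1}^nf(X_t^{J_l})-\sum_{j=1}^Ff(X^j_t)\Big|$$
*satisfies $\mathbb E(D-\delta)_+\le60\,\delta^2\gamma$.*

*Proof.* We first replace each summand by a process of controlled total variation. Fix $j$, put $h=\delta^2b$, and let $U=X^j\wedge b$, a supermartingale in $[0,b]$. Let $s_0=0$, and let $s_{l+1}$ be the first time after $s_l$ at which $|U_t-U_{s_l}|\ge h$, capped at $T$. Put $\Delta_l=U_{s_{l+1}}-U_{s_l}$ and $Q=\sum_l\Delta_l^2$.

The function $g(x)=2bx-x^2$ is nonnegative on $[0,b]$, and $g(x+\Delta)=g(x)+2(b-x)\Delta-\Delta^2$. By optional stopping, the conditional expectation of $\sum_{l\ge m}\Delta_l^2$ at time $s_m$ is therefore at most $g(U_{s_m})\le\min\{b^2,2bU_{s_m}\}$. It follows that
$$\mathbb EQ^2=\mathbb E\sum_l\Delta_l^2\Big(\Delta_l^2+2\sum_{m>l}\Delta_m^2\Big)\le3b^2\,\mathbb EQ\le6b^3X_0^j.$$

Let $\tilde U$ start at $U_0$ and jump to the current value of $U$ whenever the two differ by at least $h$. Set
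$$a_j(t)=f(\tilde U_t),\qquad v_j=a_j(0)+\sum_{t=1}^T|a_j(t)-a_j(t-1)|.$$
Then $v_j\le U_0+Q/h$, so $\mathbb Ev_j^2\le14b\delta^{-4}X_0^j$. Also,
$$|f(X_t^j)-a_j(t)|\le h\,\mathbf 1\{X^{j*}>b/2\}.$$
Let $\tilde D$ be defined like $D$, with $a_j(t)$ in place of $f(X^j_t)$. Ville's inequality for each $X^j$ gives $\mathbb E|D-\tilde D|\le2h\cdot2\gamma/b=4\delta^2\gamma$.

Now condition on the processes and the sample, and let $\eta_l$ be independent fair signs. When $v_j>0$, the function $a_j/v_j$ is a convex combination of functions $t\mapsto\pm\mathbf 1\{t\ge s\}$. For such step functions, a sum with random signs runs through the partial sums of independent centered variables, ordered by $s$. Jensen's inequality and Doob's $L^2$ inequality thus give
$$\mathbb E_\eta\max_t\Big|\sum_l\eta_la_{J_l}(t)\Big|^2\le4\sum_lv_{J_l}^2.$$
Symmetrization costs another factor $4$, so
$$\mathbb E\tilde D^2\le16\,\frac Fn\sum_j\mathbb Ev_j^2\le224\,\delta^3\gamma.$$
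The inequality $(x-\delta)_+\le x^2/(4\delta)$ completes the proof. ∎

**Lemma A.3** (A gamble with a large expected peak). *For $0<\varepsilon\le1/2$ and $R>1$, there is a gamble that uses at most $4\varepsilon^{-2}\log R$ signs and satisfies $1\le G^*\le R$ and $\mathbb E_\mu G^*\ge(1-\varepsilon)\log R$.*

*Proof.* Choose an integer $h$ with $p=2^{-h}\in(\varepsilon/2,\varepsilon]$. A stage uses $h$ signs. It loses everything if they are all $-1$, and otherwise multiplies the wealth by $1/(1-p)$. Within a stage, the wealth is the conditional expectation of this payoff.

Play $n$ stages, where $n$ is the largest integer with $(1-p)^{-n}\le R$. Failure at any given stage contributes at least $p$ to $\mathbb E_\mu G^*$, and surviving all stages contributes $1$. Since $\log\frac1{1-p}\le\frac p{1-p}$,
$$\mathbb E_\mu G^*\ge(n+1)p\ge(1-p)\log R.$$
The number of signs is $nh\le p^{-2}\log R$. ∎

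**Lemma A.4** (Moving an atom without changing moments). *Let $0<\varepsilon\le1/10$ and $z_0=\varepsilon/k^2$. For $0<z\le z_0$ there are measures $\nu_z=a(z)\delta_z+\nu'_z$ on $(0,1]$, with $\nu'_z\ge0$, such that*
$$a(z)\ge1,\qquad \nu_z((0,1])=m\le1+7\varepsilon,\qquad z_0\int y^{-1}\nu'_z(dy)\le\varepsilon,\tag{2}$$
*where $m$ does not depend on $z$. Moreover, $\int p\,d\nu_z$ does not depend on $z$ for any polynomial $p$ of degree at most $k$.*

*Proof.* Let $y_l=l^2/k^2$ for $l\in[k]$. Lagrange interpolation at $z,y_1,\dots,y_k$ gives
$$p(0)=a(z)p(z)+\sum_lc_l(z)p(y_l),$$
where $a(z)=\prod_ly_l/(y_l-z)\ge1$ and
$$|c_l(z)|=\frac z{y_l-z}\prod_{i\ne l}\frac{i^2}{|i^2-l^2|}=\frac z{y_l-z}\cdot\frac{2\,(k!)^2}{(k-l)!\,(k+l)!}\le\frac{4\varepsilon}{l^2}=:e_l.$$
Take $\nu_z'=\sum_l(e_l+c_l(z))\delta_{y_l}$. Then $\int p\,d\nu_z=p(0)+\sum_le_lp(y_l)$. In particular, $m=1+\sum_le_l\le1+7\varepsilon$. Finally, $z_0\sum_l2e_l/y_l\le9\varepsilon^2\le\varepsilon$. ∎

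### A.2 Missing proofs

**Proof of Proposition 2.3.** Let the hits be i.i.d. Bernoulli($\alpha$). Let the first-round features encode $F$ bit strings of length $T$, uniform subject to their sum modulo two being $(B_1,\dots,B_T)$. Later features are zero. Any $F-1$ of the strings are independent of the hits, so this law lies in $\mathcal P_0^{(k)}$.

The first maximizer $\tau$ of $\bar M$ on $\{0,\dots,T\}$ is $\mathcal H_0^{[F]}$-measurable. The process $\bar M_t=\prod_{s\le t}(1+Z_s/2)$ has mean one and tends to zero almost surely. By dominated convergence, its supremum cannot be integrable. Hence $\mathbb E\bar M_\tau\to\infty$ as $T\to\infty$. ∎

**Proof of Proposition 3.3.**

*Step 1: a sampled estimate.* Let $b_i=2^{1-i}b$. The *layers* are the finitely many $i\ge1$ with $Fb_i>\delta$. For each layer, put
$$f_i(x)=(x\wedge b_i)-(x\wedge b_{i+1}),\quad \delta_i=\delta/i^2,\quad n_i=\lceil Fb_i\delta_i^{-7}\rceil,\quad m_i=\lceil\delta_i^{-8}\rceil.$$
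Note that $n_i\le2Fb_i\delta_i^{-7}$. For each *slot* $l\in[n_i]$, draw an independent uniform index $J_{il}\in[F]$. Define
$$\hat\Sigma_t=\sum_i\frac F{n_i}\sum_{l\le n_i}f_i(X_t^{J_{il}}).$$
The part of $\Sigma_t$ below the last layer is at most $\delta$. Let $D_i$ be the sampling error of Lemma A.2 in layer $i$, and put $W=\sum_i(D_i-\delta_i)_+$. Then
$$\max_{t\le T}|\hat\Sigma_t-\Sigma_t|\le3\delta+W,\qquad\mathbb EW\le120\,\delta^2\gamma.\tag{3}$$

The *active* slots of layer $i$ at time $t$ are
$$R_{i,t}=\Big\{l:\max_{s\le t}X_s^{J_{il}}>b_{i+1}\Big\},\qquad N_{i,t}=|R_{i,t}|.$$
These sets increase with $t$. Slots outside $R_{i,t}$ have contributed nothing to $\hat\Sigma$ up to time $t$. Say that layer $i$ has *overflowed* if $N_{i,t}>m_i$, and let $\omega$ be the first time any layer overflows. Ville's inequality for each specialist gives $\mathbb EN_{i,T}\le4\delta_i^{-7}\gamma$. By Markov's inequality,
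$$P(\omega\le T)\le\sum_i4\delta_i\gamma\le8\delta\gamma.\tag{4}$$

*Step 2: a position of low degree.* Let $p_i$ be the polynomial of Lemma A.1 for $(n_i,m_i)$. Consider tuples $\mathbf A=(A_i)$ with $A_i\subseteq[n_i]$ and $|A_i|\le m_i$. Let $\hat\Sigma^{\mathbf A}$ be the part of $\hat\Sigma$ that comes from the slots in $\mathbf A$. Define
$$\Gamma_t=\sum_{\mathbf A}\mathbf 1\Big\{A_i\subseteq R_{i,t}\text{ for all }i,\ \max_{s\le t}\hat\Sigma_s^{\mathbf A}<1-4\delta\Big\}\prod_ip_i(N_{i,t}-|A_i|).$$
Every term is nonnegative.

Condition on the sample. Each indicator depends on at most $\sum_im_i$ specialists, and $N_{i,t}$ is a sum of variables that each depend on one specialist. After expanding the polynomials, $\Gamma_t$ is thus a finite signed sum of bounded variables, each $\mathcal H^S_t$-measurable for some $S$ with
$$|S|\le12\sum_im_i\sqrt{n_i}\le 24\sqrt2\,\delta^{-12}\sqrt{Fb}\sum_{i\ge1}i^{23}2^{(1-i)/2}=:C_1\delta^{-12}\sqrt{Fb}<k.$$
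Calibration given $S\cup\{j\}$ therefore yields
$$\mathbb E\big[\Gamma_t\mathbf 1\{X_t^j<b\}(X^j_{t+1}-X^j_t)\big]=0.$$
Since $\Gamma_t\ge0$ and $(x'\wedge b)-(x\wedge b)\le\mathbf 1\{x<b\}(x'-x)$, we obtain
$$\mathbb E\sum_{t<T}\Gamma_t(\Sigma_{t+1}-\Sigma_t)\le0.\tag{5}$$

*Step 3: a pathwise lower bound on the sum in (5).* Let $\sigma$ be the first time at which $\hat\Sigma_t\ge1-4\delta$. In a layer that has not overflowed, the zeros of $p_i$ remove every subset of $R_{i,t}$ except $R_{i,t}$ itself, which has weight one. Hence $\Gamma_t=\mathbf 1\{t<\sigma\}$ for $t<\omega$. These times contribute $\Sigma_{\sigma\wedge\omega\wedge T}-\Sigma_0$ to the sum.

For $t\ge\omega$, we split $\Gamma_t$ into *pieces*. A piece is specified by a nonempty set $O$ of layers and two choices for each $i\in O$. The first is a value $N_i>m_i$ attained by $N_{i,t}$, which determines the active set because these sets increase. The second is a subset $A_i$ of that active set with $|A_i|\le m_i$.

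The piece has weight $\prod_{i\in O}p_i(N_i-|A_i|)$. It is held at those times $t<T$ when both of the following are true:

- Exactly the layers in $O$ have overflowed, and their counts are $N_i$.
- The estimate formed from the slots $A_i$, $i\in O$, and from all slots of the other layers has stayed below $1-4\delta$ up to time $t$.

For $\omega\le t<T$, the weights of the pieces held sum to $\Gamma_t$. Counts are monotone, so each piece is held on an interval of times. Since $\Sigma\ge0$, a piece loses at most its weight times the value of $\Sigma$ at the start of that interval.

At that start, each layer $i\in O$ contributes at most $N_iFb_i/n_i\le N_i$ to $\hat\Sigma$, and the other layers together contribute less than $1-4\delta$. By (3), the value of $\Sigma$ is then at most
$$1+W+\sum_{i\in O}N_i\le(1+W)\prod_{i\in O}(1+N_i).$$
All pieces together therefore lose at most $(1+W)\big(\prod_i(1+s_i)-1\big)$, where
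$$s_i=\sum_{m_i<N\le n_i}\ \sum_{a=0}^{m_i}(1+N)\binom Na\,p_i(N-a).$$

Only terms with $y=N-a>m_i$ are nonzero. For these, $1+N\le2y\le y^2$ and $\binom Na\le y^{2m_i}$, and there are at most $y$ values of $a$. Lemma A.1 gives $s_i\le\sum_{y>m_i}y^{-2}\le1/m_i$. Thus $\sum_is_i\le1$, and the total loss is at most $2(1+W)\mathbf 1\{\omega\le T\}$.

*Step 4: conclusion.* Combining Step 3 with (3), (4) and (5),
$$\mathbb E\Sigma_{\sigma\wedge\omega\wedge T}\le\gamma+2P(\omega\le T)+2\mathbb EW\le(1+16\delta+240\delta^2)\gamma.$$
On the event $\{\Sigma^*\ge1,\ W\le\delta,\ \omega>T\}$, (3) gives $\sigma\le T$ and $\Sigma_\sigma\ge1-8\delta$. Hence
$$P(\Sigma^*\ge1)\le120\delta\gamma+8\delta\gamma+\frac{1+16\delta+240\delta^2}{1-8\delta}\,\gamma\le(1+C_2\delta)\gamma.\qquad∎$$

**Proof of the upper bounds in Theorem 3.1.** Rejection at time $t$ implies $\sum_j(X_t^j\wedge1)\ge1$.

Put $r'=\max\{r,16\}$, $L=\log r'$ and $b=c_0/(r'L)$, where $c_0\in(0,1)$ is a small absolute constant. For $u\in[1/L,1]$, Proposition 3.3 applies with $\gamma/u$ and $b/u$ in place of $\gamma$ and $b$, and with $\delta=1/16$. It gives $P(\Sigma^*\ge u)\le C_0\gamma/u$ for an absolute constant $C_0$. On rejection,
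$$\big((\Sigma^*\wedge1)-1/L\big)_++\sum_j\big((X^{j*}\wedge1)-b\big)_+\ge1-1/L.$$
By integrating tail probabilities, the left side has expectation at most $C_0\gamma\log L+\gamma\log(1/b)$. Therefore
$$V(F,k)\le\frac{C_0\log L+\log(1/b)}{1-1/L}\le L+C\log L.$$
This proves the upper bound in (a). It also shows that $V$ is bounded for $r\le16$.

It remains to prove (b) for small $r$. For this, apply Proposition 3.3 with $b=1$ and $\delta=2(C_1^2r)^{1/24}$. ∎

**Proof of Proposition 4.1.** First let $\alpha=1/2$. Write $\zeta_t=2Z_t$, so the legal multipliers are $1+\beta\zeta_t$ with $|\beta|\le1$. Take $N=2^s$ independent copies $(A_i,\xi^i)$ of $(A,\xi)$, and let the coins $\zeta_t$ be independent fair signs, independent of these copies. To fit the protocol, set $\hat q_t=0$ and $Y_t=1-2B_t$.

*The lottery.* In rounds $1,\dots,s$, feature $j$ encodes the list $L_j=\{i:j\in A_i\}$. The first $s$ coins spell out a uniform index $\iota\in[N]$. Specialist $j$ bets so that its wealth is $N/|L_j|$ times the conditional probability of $\iota\in L_j$. It never bets if $L_j$ is empty. At time $s$, each $j\in A_\iota$ has wealth $N/|L_j|$.

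*The gamble.* In round $s+t$, feature $j$ equals $\xi_t^\iota\zeta_{s+t}$ if $j\in A_\iota$, and zero otherwise. A winner recovers the past signs of $\xi^\iota$ by multiplying features by coins. It bets $\beta_t$ times its current feature on the coin, so its multiplier is $1+\beta_t\xi^\iota_t$. Hence
$$\sup_t\bar M_t\ge\frac{|A_\iota|\,G^*(\xi^\iota)}{F\max_j|L_j|/N}.$$
The pair $(A_\iota,\xi^\iota)$ has the law of $(A,\xi)$, and $\max_j|L_j|/N\to\rho$ in probability as $s\to\infty$. This gives the claimed error probability in the limit.

*Calibration.* Fix $S$ with $|S|\le k$. The first $s$ coins are independent of the lists. Now condition on these coins and on $(L_j)_{j\in S}$. Because the copies are independent, this reveals only $A_\iota\cap S$ about the selected copy.

If that set is empty, all later features in $S$ vanish. Otherwise, by (ii), $\xi^\iota$ has law $\mu$ and is independent of the later coins. The sequence $(\xi_t^\iota\zeta_{s+t})_t$ is then independent of those coins. In both cases each coin is fair given the view of $S$.

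*General $\alpha$.* We use von Neumann's (1951) device. Replace each coin by a block of rounds, grouped in pairs and ending at the first pair $(B,B')$ with $B\ne B'$. The sign of the block is $B-B'$. Given all variables above, draw the blocks independently from the i.i.d. Bernoulli($\alpha$) law, conditioned to have signs $\zeta_t$. Keep the features constant within a block.

Given the view of $S$ at the start of a block, its sign is fair. So the block has the unconditioned Bernoulli($\alpha$) law, and every round is calibrated.

To obtain the multiplier $1+\beta\zeta_t$, a specialist stakes $\beta$ and then $-\beta/(1+\beta(B-\alpha))$ on each pair $(B,B')$ of the block. The pair multiplies its wealth by $1+\beta(B-B')$. The wealth stays nonnegative for all outcomes, so the stakes lie in $\Lambda_\alpha$. ∎

**Proof of the lower bounds in Theorem 3.1(a).** Take $z_0$ and $\nu_z$ from Lemma A.4, and put $R=\varepsilon^3Fz_0=\varepsilon^4r$. We may assume $R>1$. Take $G$ from Lemma A.3 and set
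$$z(\xi)=\frac{z_0}{G^*(\xi)},\qquad m_1=\mathbb E_\mu\big[a(z(\xi))\,G^*\big],\qquad u=\min\Big\{(1-8\varepsilon)\gamma,\ \frac1{(1+\varepsilon)m_1}\Big\}.$$
Note that $m_1\ge\max\{1,(1-\varepsilon)\log R\}$.

Define the law of a pair $(\xi,y)$ on $\{y>0\}$ by
$$uz_0\ \mu(d\xi)\ y^{-1}\nu_{z(\xi)}(dy).$$
The atoms $a(z)\delta_z$ contribute mass $um_1$, and by (2) the rest contributes at most $u\varepsilon$. The total is at most one, and we put the remaining mass on $y=0$. Given $(\xi,y)$, include each $j$ in $A$ independently with probability $y$.

Condition (i) of Proposition 4.1 holds with
$$\rho=uz_0m\le(1-8\varepsilon)(1+7\varepsilon)\gamma z_0\le(1-\varepsilon)\gamma z_0.$$
For nonempty $I\subseteq S$,
$$P(A\cap S=I,\ d\xi)=uz_0\,\mu(d\xi)\int y^{|I|-1}(1-y)^{|S|-|I|}\,\nu_{z(\xi)}(dy).\tag{6}$$
If $|S|\le k$, the integral does not depend on $\xi$, by Lemma A.4. So (ii) holds.

When $y=z(\xi)$, we have $Fy\ge Fz_0/R=\varepsilon^{-3}$. By Chebyshev's inequality, $|A|>(1-\varepsilon)Fy$ with conditional probability at least $1-\varepsilon$. In that case
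$$|A|G^*>(1-\varepsilon)Fz_0\ge\rho F/\gamma.$$
Proposition 4.1 now gives
$$\operatorname{err}_\gamma(F,k)\ge(1-\varepsilon)um_1\ge(1-10\varepsilon)\min\{1,\gamma\log R\},$$
which is (1). For $\log r\ge10$, take $\varepsilon=1/\log r$ and $\gamma$ small to get
$$V(F,k)\ge\log r-4\log\log r-10.$$
The range $16\le r\le e^{10}$ is absorbed into $C$. ∎

**Proof of Theorem 3.1(c).** Use $G$ and $K$ from Example 4.2. Let $\pi_1,\dots,\pi_F$ be probability laws on $[F]$ with the same moments up to order $k-1$. For $0<u<\gamma\le1/F$, set
$$P(d\xi,\ |A|=n)=uF\,\mu(d\xi)\,\pi_{K(\xi)}(n)/n,\qquad n\in[F].$$
Put the remaining mass on $A=\emptyset$, and take $A$ uniform given its size.

Then $\rho=u$. For $\emptyset\neq I\subseteq S$, the probability of $A\cap S=I$ given $|A|=n$ is a polynomial in $n$ of degree $|S|$ that is divisible by $n$. So (ii) holds. Applying Proposition 4.1 and letting $u\uparrow\gamma$ gives
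$$V(F,k)\ge\sum_{K=1}^F\sum_{n\ge K}\frac{\pi_K(n)}n.$$

Suppose that $\psi:[F]\to\mathbb R$ has $\sum_n|\psi(n)|=1$ and annihilates all polynomials of degree less than $k$. Fix $n_0<F$. Take $\pi_{n_0}=|\psi|+\psi$ and $\pi_{n_0+1}=|\psi|-\psi$, and let $\pi_K=|\psi|$ otherwise. The double sum then equals
$$1+\psi(n_0)/n_0.$$

For any $k<F$, take $n_0=\lceil F/2\rceil$ and $\psi(n)=(-1)^{n-n_0}2^{1-F}\binom{F-1}{n-1}$. Then $\psi(n_0)\ge1/F$, which gives $V(F,k)\ge1+F^{-2}$.

For the other bound we use Paturi's (1992) theorem, applied to the indicator of Hamming weight $n_0-1$ on $F-1$ bits. It gives an absolute constant $c_1>0$ with the following property. If $1\le n_0\le F/2$, every polynomial within $1/3$ of $\mathbf 1\{n=n_0\}$ on $[F]$ has degree at least $c_1\sqrt{Fn_0}$.

Take $n_0=\lceil1/(c_1^2r)\rceil$. This is at most $F/2$ when $k\le cF$ and $c$ is small. No polynomial of degree less than $k$ achieves the approximation, so linear programming duality provides $\psi$ with $\psi(n_0)\ge1/3$. Hence
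$$V(F,k)\ge1+\frac1{3n_0}\ge1+c\min\{r,1\}.\qquad∎$$

**Proof of Corollary 3.2.** We always have $\operatorname{err}_\gamma(F,k)\ge\gamma$. To see this, apply Proposition 4.1 with $A=[F]$, $\xi\sim\mu$, and a simple random walk absorbed at zero whose step tends to zero. The two limits now follow from (1) and from Theorem 3.1(b). The last claim follows from parts (b) and (c). ∎

### A.3 Extension to general quantile calibration

**Proof of Theorem 3.5.** Put $L=\log(F/k)$.

*Upper bound.* Split $[F]$ into $n=\lceil F/k\rceil$ blocks of size at most $k$. For each block $S$, the process $X^S=(\gamma/F)\sum_{j\in S}M^j$ is a nonnegative supermartingale in the filtration of $S$. Let $b=1/(nL)$. Rejection implies
$$\sum_S\big((X^{S*}\wedge1)-b\big)_+\ge1-1/L.$$
By Ville's inequality, the left side has expectation at most $\gamma\log(1/b)$. The same argument applies under the exact-hit null, so
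$$\max\{V(F,k),\,V^{\rm qt}(F,k)\}\le\frac{\log(L\lceil F/k\rceil)}{1-1/L}.\tag{7}$$

*Lower bound.* We may assume that $L$ is large in terms of $\alpha$. Set
$$\varepsilon=\frac1L,\qquad\eta=\frac{\alpha(1-\alpha)}{4L^4},\qquad z_0=\frac{\varepsilon\eta}{4k},\qquad\nu_z=\delta_z+\varepsilon\,\delta_{1/(2k)}.$$
These measures satisfy (2). Repeat the construction for Theorem 3.1(a) with $R=\varepsilon^3Fz_0$. Then $\log R=L-O_\alpha(\log L)$, and the gamble uses $T\le4L^3$ signs. The bound on the rejection probability used only (2), so it is unchanged.

Condition (ii) now holds approximately. With $i=|I|$, the integral in (6) is
$$z^{i-1}(1-z)^{|S|-i}+\varepsilon(2k)^{1-i}\big(1-\tfrac1{2k}\big)^{|S|-i},\qquad z=z(\xi).$$
The second term does not depend on $\xi$. If $i=1$, the first term lies in $[1-kz_0,1]$. If $i\ge2$, it is at most $4kz_0/\varepsilon=\eta$ times the second. Thus, given $A\cap S=I$, the sequence $\xi$ has a density $g(\xi_1,\dots,\xi_T)$ with respect to $\mu$ that satisfies $\min g\ge(1-\eta)\max g$.

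Consider the stream built in the proof of Proposition 4.1. It is exactly calibrated during the lottery, and also afterwards if $S$ contains no winner. Otherwise, its law after the lottery has density $g$ with respect to a law calibrated for $S$. By Bayes' rule, during the $T$ blocks of the gamble, a hit has conditional probability at most $\alpha/(1-\eta)$ and a miss has conditional probability at most $(1-\alpha)/(1-\eta)$. After these blocks $g$ is known to $S$, and calibration is exact again.

Now add ties. In each round of these $T$ blocks, independently with probability $\eta$, *freeze* the stream: this outcome and all later ones equal the forecast, and all later features are zero. The probability of not having frozen depends only on the visible number of such rounds, so it carries no information about $\xi$. In every round, therefore,
$$P(Y_t<\hat q_t\mid\mathcal H^S_{t-1})\le\alpha,\qquad P(Y_t>\hat q_t\mid\mathcal H^S_{t-1})\le1-\alpha.$$
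This is the general $k$-feature null.

The length of a block is independent of its sign and has mean $1/(\alpha(1-\alpha))$. Given the lottery copies and the coins, the stream thus freezes with probability at most $\eta T/(\alpha(1-\alpha))\le\varepsilon$. If it does not freeze, all wealth processes are unchanged. Taking $\gamma$ small gives
$$V^{\rm qt}(F,k)\ge(1-\varepsilon)(1-10\varepsilon)\log R=L-O_\alpha(\log L).\qquad∎$$
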